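# Computing reparametrizations of nonconvex feasible sets under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A degenerate feasible set can sometimes be made to satisfy the Mangasarian-Fromovitz constraint qualification (MFCQ) by deleting constraints and turning inequalities into equalities. Andreani, da Rosa and Secchin asked whether such a reparametrization can be computed. We answer this question for polynomial constraints with rational coefficients, at a given rational feasible point where a local error bound holds. No convexity, rank condition or knowledge of the error bound constants is required. With polynomially many unit-cost arithmetic operations, a deterministic algorithm finds the inequalities that vanish locally on the feasible set, computes its local dimension, decides whether MFCQ can be restored and, if so, restores it. In the bit model, a randomized algorithm does the same in time polynomial in the input size and in a given bound on the orders of the slacks. We also prove that analytic constraints satisfy the error bound if and only if every feasible jet extends to a feasible jet of the next order. The hypothesis is sharp in the Hölder scale: for every fixed exponent below one the decision problem is coNP-hard, even if Abadie's condition holds at all feasible points.

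## 1 Introduction

We are concerned with the feasible set

$$\Omega=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\le 0\}$$

of a nonlinear programming problem, around a point $x^*\in\Omega$. When a constraint qualification (CQ) fails at $x^*$, the fault may lie in the description rather than in the set. Lu [13] and Minchenko [14] showed that, under constant rank conditions such as CRSC [4], one recovers MFCQ by deleting some constraints and imposing some inequalities as equalities.

Andreani, da Rosa and Secchin [3] made this possibility into a CQ. They allow an inequality to become an equality only if its index lies in $J_-(x^*)$, the set of active inequalities whose linearizations vanish on the linearized cone. A description obtained in this way that defines the same set near $x^*$ is a *reparametrization*, and $x^*$ is *MFCQ-reducible* if some reparametrization satisfies MFCQ. Such reductions have since been used in second-order theory [10].

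The first question left open in [3] is whether a suitable reparametrization can be computed. Under CRSC, or the weaker condition C-CRSC of [3], every inequality in $J_-(x^*)$ vanishes on $\Omega$ near $x^*$, and the gradients at $x^*$ tell us what to do. Beyond these conditions they do not.

**Example 1.** *For $\alpha\ge0$, consider $x^*=0$ and*

$$\Omega=\{x\in\mathbb R^2\mid -x_1\le0,\ x_1-x_2^4\le0,\ x_1-\alpha x_2^6\le0\}.$$

*The local error bound condition (LEB) holds, as one sees by projecting $x_1$ onto its feasible interval. The gradients at $x^*$ do not depend on $\alpha$, and $J_-(x^*)=\{1,2,3\}$. If $\alpha=0$, then $\Omega$ is a line. We may keep the first or the third constraint as its only equation, but not the second. If $\alpha>0$, then $\Omega$ is a cusp and no description satisfies MFCQ.*

The task is thus to distinguish a thin set from a flat one. For quadratic constraints the difference may first appear at an order exponential in $n$. For unrestricted polynomial systems, determining the dimension of the solution set is $\mathrm{NP}_{\mathbb R}$-complete [12].

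We show that LEB alone makes the task tractable. Let the constraints be polynomials with rational coefficients, let $x^*$ be rational, and suppose that LEB holds at $x^*$. Then the *implicit equalities*, that is, the inequalities vanishing on $\Omega$ near $x^*$, can be found with polynomially many unit-cost arithmetic operations (Theorem 5). They determine the local dimension, whether $x^*$ is MFCQ-reducible, and a reparametrization when it is (Corollary 1).

We also give a simpler randomized method, which builds a feasible arc one Taylor coefficient at a time by linear programming. Its bit complexity is polynomial in the input size and the order reached (Theorem 3). For analytic constraints, LEB is exactly the condition under which such a construction can never get stuck (Theorem 1). If LEB is weakened to a Hölder error bound with any fixed exponent below one, deciding reducibility becomes coNP-hard, already at a fixed order (Theorem 7).

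Implicit equalities are well understood for linear [11] and convex [1, 8] constraints, where finding them is known as facial reduction. Those methods rely on convexity. Identification methods for degenerate nonlinear programs, such as [23], address a different question, namely which constraints are strongly or weakly active at a solution. The special case of testing whether a polynomial vanishes on a smooth branch is identity testing for algebraic power series [5]. We know of no earlier polynomial bound for nonconvex inequalities under LEB. Our deterministic algorithm borrows three ideas: Tardos's use of a rounded linear program to settle one constraint at a time [20], Tiwari's use of Newton's method for exact comparisons [21], and the construction of generic points by repeated squaring, as in [12].

Section 2 collects the tools. Section 3 treats linearizations of higher order and the randomized method, and section 4 the deterministic one. Section 5 derives the reparametrizations. Section 6 contains the hardness results, and section 7 concludes.

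**Notation:** We use the maximum norm and its induced matrix norm, and $B_r$ is the open ball of radius $r$ about the origin. Subscripts that are index sets select components or rows. A scalar in a vector inequality applies to every component. The empty vector has norm zero. We write $\operatorname{poly}(s)$ for a quantity bounded by a fixed polynomial in $s$.

## 2 Preliminaries

Our questions are local. We therefore translate $x^*$ to the origin, discard the inactive inequalities and split each equality into two inequalities. This gives

$$\Omega=\{x\mid c_j(x)\le0,\ j\in Q\},\qquad Q=\{1,\dots,q\},\qquad c(0)=0.$$

Let $A$ be the Jacobian of $c$ at $0$, with rows $a_j$.

**Definition 1.** *LEB holds if there is $M>0$ such that $d(x,\Omega)\le M\|c(x)_+\|$ for all $x$ near $0$. Put*

$$\omega_j(r)=\max\{-c_j(x)\mid x\in\Omega,\ \|x\|\le r\},$$

$$E=\{j\mid \omega_j(r)=0\text{ for small }r>0\},\qquad E_k=\{j\mid \omega_j(r)=O(r^{k+1})\}.$$

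*The indices in $E$ are the* implicit equalities. *The* depth *is the least $k$ with $E_k=E$.*

We use the curve selection lemma and the Łojasiewicz inequality for subanalytic sets [7]. For analytic $c$ the depth is finite. Indeed, if $j\notin E$, curve selection gives a feasible analytic arc from $0$ on which $c_j$ is negative, hence of finite order. Under C-CRSC the depth is at most one, by [3, Theorem 10 and Corollary 4] and Theorem 2 below.

For $J\subseteq Q$ let $P_J(b)=\{z\mid A_Jz+b_J\le0\}$. An index $j\in J$ is *tight* for a nonempty $P_J(b)$ if its inequality is an equality throughout $P_J(b)$. Let $J_-$ be the set of tight indices of $P_J(0)$. There is a vector $e$ with

$$A_{J_-}e=0,\qquad a_je\le-1\quad(j\in J\setminus J_-).\tag{1}$$

We call $J$ *balanced* if $A_Jz\le0$ implies $A_Jz=0$. Adding a large multiple of $e$ to $z$ shows that $J_-$ is balanced. By [3, Lemma 1], $Q_-$ consists of $J_-(x^*)$ and the split equalities.

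A *circuit* is a generator of an extreme ray of $\{\mu\ge0\mid \mu^\top A=0\}$. Up to scaling there are at most $2^q$ circuits. We need two standard facts [18].

- **P1** (Hoffman's bound). The distance to a nonempty polyhedron defined by rows of $\pm A$ and $\pm I$ is at most a constant times the largest violation of its inequalities. The constant depends only on $A$. For integer $A$, its logarithm is polynomial in the size of $A$.
- **P2** (a form of Farkas' lemma). If $P_J(b)\ne\emptyset$, its tight indices form the union of the supports of those circuits $\mu$ that are supported in $J$ and satisfy $\mu^\top b=0$.

A *polynomial instance* consists of constraints given as lists of monomials with rational coefficients, and a rational feasible point $x^*$. Its *size* $s$ is the total bit length, with $n$ and the degrees written in unary. After multiplication by positive integers, the translated polynomials $c_j$ have integer coefficients whose absolute values sum to at most $2^{\operatorname{poly}(s)}$. We never need to expand them.

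The *bit model* is the usual Turing model. In the *arithmetic model*, each addition, subtraction, multiplication, division or comparison of rational numbers has unit cost. There is no rounding operation.

The following bound is used only in the analysis. Our algorithms perform no quantifier elimination.

**Lemma 1** ([6, Theorem 14.16])**.** *Consider a formula over the reals with at most two blocks of quantifiers and $N$ variables in total, whose polynomials have degree at most $\delta\ge2$ and integer coefficients of bit size at most $\tau$. It is equivalent to a quantifier-free formula whose polynomials have degree at most $\delta^{\operatorname{poly}(N)}$ and integer coefficients of bit size at most $\tau\delta^{\operatorname{poly}(N)}$.*

## 3 Local error bound and linearizations of higher order

In this section $c$ is of class $\mathcal C^\infty$. A *$k$-jet* is a tuple $y=(y_1,\dots,y_k)$ of vectors in $\mathbb R^n$, identified with the arc $y(t)=\sum_i y_it^i$. Taylor's formula gives

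$$c(y(t))=\sum_{i=1}^k c^i(y)t^i+O(t^{k+1}),\qquad c^i(y)=Ay_i+b^i(y_1,\dots,y_{i-1}),\tag{2}$$

uniformly for bounded $y$. Here $b^1=0$, and $b^i$ is a polynomial map that is homogeneous of degree $i$ when $y_l$ has weight $l$.

**Definition 2.** *A $k$-jet $y$ is* feasible *if $\|c(y(t))_+\|=O(t^{k+1})$ as $t\downarrow0$. Equivalently, for each $j$ the first nonzero number among $c_j^1(y),\dots,c_j^k(y)$, if there is one, is negative. We write $J(y)$ for the set of $j$ for which all these numbers vanish.*

The empty jet is feasible, with $J(y)=Q$, and the feasible $1$-jets form the linearized cone. If $y$ is a feasible $(k-1)$-jet, then $(y,z)$ is a feasible $k$-jet exactly when $z$ belongs to the polyhedron

$$P(y)=P_{J(y)}(b^k(y)).$$

### 3.1 A characterization of LEB

The direct implication below is the argument used for second-order tangent sets [9, 16]. The converse is an analogue, for inequalities, of the infinitesimal lifting criterion for smoothness in algebraic geometry.

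**Theorem 1.** *If LEB holds, then $P(y)\neq\emptyset$ for every feasible jet $y$. If $c$ is analytic, the converse is true.*

*Proof.* Let $y$ be a feasible $(k-1)$-jet. By LEB there are bounded vectors $z(t)$ with $y(t)+t^kz(t)\in\Omega$. For $j\in J(y)$, formula (2) gives $a_jz(t)+b^k_j(y)\le O(t)$. Every cluster point of $z(t)$ as $t\downarrow0$ lies in $P(y)$.

Conversely, let $c$ be analytic, let every feasible jet have a feasible extension, and suppose that LEB fails. Then the origin is in the closure of the subanalytic set

$$\{(x,\eta)\mid \eta>0,\ \|c(x)_+\|<\eta\, d(x,\Omega)\}.$$

Curve selection gives an analytic arc with $x(0)=0$ and

$$0<\|c(x(t))_+\|=o\big(d(x(t),\Omega)\big)\qquad(t\downarrow0).\tag{3}$$

The residual in (3) has exact order $t^k$ for an integer $k\ge1$, so the $(k-1)$-jet of $x(t)$ is feasible. Extend it to a feasible $l$-jet $y$. By the Łojasiewicz inequality, $d(y(t),\Omega)=O(t^{\gamma(l+1)})$, where $\gamma>0$ does not depend on $l$. Choose $l$ with $\gamma(l+1)\ge k$. Since $x(t)-y(t)=O(t^k)$, we obtain $d(x(t),\Omega)=O(t^k)$, contradicting (3). □

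### 3.2 Generic jets and the orders of the slacks

Assume LEB. We show that one generic jet reveals the order of every slack. Define index sets $I_k$ and sets of $k$-jets $V_k$ recursively. Let $I_0=Q$, and let $V_0$ consist of the empty jet.

Let $I_k$ be the union of the supports of the circuits $\mu$ supported in $I_{k-1}$ for which $\mu^\top b^k$ vanishes identically on $V_{k-1}$. Call $y\in V_{k-1}$ *exceptional* if $\mu^\top b^k(y)=0$ for one of the other circuits supported in $I_{k-1}$. With $\dagger$ denoting the pseudoinverse, put

$$V_k=\{(y,z)\mid y\in V_{k-1},\ z\in-A_{I_k}^\dagger b^k_{I_k}(y)+\ker A_{I_k}\}.$$

The orthogonal projections of the $y_i$ onto $\ker A_{I_i}$ are global coordinates on $V_k$, and we call them the *free coordinates*. Each $y_i$ is a polynomial in them of weighted degree $i$. In these coordinates, the exceptional jets of $V_{k-1}$ are the zeros of at most $2^q$ nonzero polynomials of degree at most $k$. In particular they form a closed nowhere dense set.

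A $k$-jet is *regular* if, for every $i\le k$,

$$c_j^i(y)=0\quad(j\in I_i),\qquad c^i_j(y)<0\quad(j\in I_{i-1}\setminus I_i).$$

A regular $k$-jet is feasible, belongs to $V_k$, and has $J(y)=I_k$.

**Lemma 2.** *Under LEB, the following hold for every $k\ge1$.*

1. *If $y$ is a regular, nonexceptional $(k-1)$-jet, then the set of tight indices of $P(y)$ is $I_k$, and $(y,z)$ is regular for every $z$ in the relative interior of $P(y)$.*
2. *The regular $k$-jets form a nonempty open subset of $V_k$, and they are dense among the feasible $k$-jets.*

*Proof.* We use induction, item 2 being trivial at order zero. Item 1 follows from Theorem 1, P2 and the definition of $I_k$.

The regular nonexceptional $(k-1)$-jets form a nonempty open subset of $V_{k-1}$. Above each of them the system $A_{I_k}z=-b^k_{I_k}(y)$ is solvable, so its solution set is the fiber of $V_k$. Hence the polynomials $c^k_j$, $j\in I_k$, vanish on a nonempty open subset of $V_k$, and therefore on all of $V_k$. Regularity is consequently an open condition in $V_k$. By item 1, regular $k$-jets exist.

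Let $(y,z)$ be a feasible $k$-jet. By induction there are regular nonexceptional jets $y^\nu\to y$. Continuity gives $I_{k-1}\subseteq J(y)$, so $z$ violates the inequalities of $P(y^\nu)$ by amounts tending to zero. These polyhedra are nonempty, so by P1 there are relative interior points $z^\nu$ of $P(y^\nu)$ with $z^\nu\to z$. The jets $(y^\nu,z^\nu)$ are regular. □

**Theorem 2.** *Let $c$ be of class $\mathcal C^\infty$ and satisfy LEB. Then $I_k=E_k$ for all $k$. For $j\in E_{k-1}\setminus E_k$, the ratio $\omega_j(r)/r^k$ stays between two positive constants as $r\downarrow0$.*

*Proof.* Take a regular $k$-jet $y$. By LEB there are feasible points $y(t)+O(t^{k+1})$, of norm $O(t)$. For $j\in I_{k-1}\setminus I_k$, the value of $c_j$ at these points is $c_j^k(y)t^k+O(t^{k+1})$, with $c^k_j(y)<0$. This bounds $\omega_j(r)/r^k$ from below.

For the upper bounds, we claim that every $x\in\Omega$ with $\|x\|\le r$ can be written as $x=y(r)+O(r^{k+1})$ for a feasible $k$-jet $y$. The bounds on $y$ and on the remainder are independent of $x$ and of small $r$.

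The claim is clear for $k=0$. Given such a $(k-1)$-jet $y$, the vector $z=(x-y(r))/r^k$ is bounded. By (2) and the feasibility of $x$, it violates the inequalities of $P(y)$ by $O(r)$. Theorem 1 and P1 provide $y_k\in P(y)$ with $y_k-z=O(r)$, which proves the claim.

By the density in Lemma 2, $I_k\subseteq J(y)$ for every feasible $k$-jet $y$. The claim and (2) give $\omega_j(r)=O(r^{k+1})$ for $j\in I_k$. Together with the lower bounds at all orders, this proves both assertions. □

### 3.3 A randomized algorithm

**Algorithm 1.** For $i=1,\dots,k$, compute the tight indices of $P(y_1,\dots,y_{i-1})$, and choose $y_i$ at random in the relative interior of this polyhedron.

**Theorem 3.** *Suppose that LEB holds.*

1. *If $c$ is of class $\mathcal C^\infty$ and each $y_i$ is drawn from a density on the affine hull of its polyhedron, then Algorithm 1 returns $E_1,\dots,E_k$ with probability one.*
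2. *For a polynomial instance of size $s$, it can be implemented with a number of bit operations polynomial in $s$, $k$ and $\ell$, with error probability at most $2^{-\ell}$.*

*Proof.* By Lemma 2 and Theorem 2, the output is correct unless an exceptional jet is met. In item 1 the free coordinates have a joint density at each step, so this has probability zero.

For item 2, let $S=k^22^{q+\ell}$. Before step $i$ we keep positive integers $\Delta$ and $Y$, initially $1$, such that $\Delta^ly_l$ is integral and has norm at most $Y^l$ for $l<i$. The vector $\hat b=\Delta^ib^i(y)$ is integral and is computed by truncated power series arithmetic. Cauchy's estimate for $c(y(\Delta t))$ on $|t|=1/(2Y)$ gives $\|\hat b\|\le2^{\operatorname{poly}(s)}(2Y)^i$.

For each $j\in J(y)$, maximize over $P_{J(y)}(\hat b)$ the smaller of $1$ and the $j$th slack, and take a basic optimal solution. These linear programs identify the set $T$ of tight indices. The average $\bar z$ of their solutions lies in the relative interior; take $\bar z=0$ if $J(y)=\emptyset$. By Cramer's rule, $\bar z$ has a common denominator at most $2^{\operatorname{poly}(s)}$ and norm at most $2^{\operatorname{poly}(s)}(1+\|\hat b\|)$. Its nonzero slacks are therefore at least $2^{-\operatorname{poly}(s)}$.

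Let the columns of $Z$ be an integer basis of the vector space $\ker A_T$, of polynomial size and chosen by a fixed rule. Put

$$y_i=\Delta^{-i}\Big(\bar z+\frac{Z\xi}{S\Gamma}\Big),$$

where the entries of $\xi$ are independent and uniform in $\{1,\dots,S\}$. An integer $\Gamma\le2^{\operatorname{poly}(s)}$ suffices to keep $y_i$ in the relative interior of $P(y)$. Updating $\Delta$ and $Y$ multiplies each by at most $S2^{\operatorname{poly}(s)}$. Thus all bit lengths remain polynomial in $s$, $k$ and $\ell$.

Until an exceptional jet occurs, each free coordinate, written in the basis $Z$ and conditioned on the preceding ones, is uniform on a set of $S$ values. For the analysis, continue with independent uniform coordinates after a failure. The induction proving Schwartz's lemma [19] uses only this conditional uniformity. It shows that a nonzero polynomial of degree at most $k$ vanishes with probability at most $k/S$. There are at most $k2^q$ polynomials to avoid, so the error probability is at most $2^{-\ell}$. □

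## 4 Implicit equalities by Newton's method

The depth can be exponential in $s$ (see section 6), but the sequence $E_k$ changes at most $q$ times. We now use Newton's method to skip the scales at which nothing changes. Throughout this section $c$ is analytic and satisfies LEB.

### 4.1 The algorithm

Append the coordinate functions $c_{q+i}(x)=x_i$ to $c$, and their gradients to $A$. They are not constraints. A *basis* is a list $\mathcal B$ of $n$ indices with $A_{\mathcal B}$ invertible.

Choose an integer $C\ge\|A\|+1\ge2$ such that $C/2$ is a valid constant in P1. In particular $\|A_{\mathcal B}^{-1}\|\le C/2$. Put

$$\Lambda=4C^2,\qquad K=50C^4,\qquad R=2C^2K,\qquad \epsilon=R^{-q-2}.$$

Choose $r_0>0$ such that

$$\|c(x)-c(x')-A(x-x')\|\le\epsilon\|x-x'\|\qquad(\|x\|,\|x'\|\le r_0).\tag{4}$$

On this ball $c$ is $C$-Lipschitz, and every basis satisfies

$$\|x-x'\|\le C\|c_{\mathcal B}(x)-c_{\mathcal B}(x')\|.\tag{5}$$

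For $\|w\|<r_0/C$, the contraction principle gives a unique solution $x_{\mathcal B}(w)$ of $c_{\mathcal B}(x)=w$ in the ball. It is analytic in $w$. For a basis split into two lists, $\mathcal B=(F,G)$, define

$$\phi_{F,G,j}(u)=c_j\big(x_{(F,G)}(u,0)\big),\qquad \|u\|<r_0/C.$$

Finally, choose $0<r<r_0/C^2$ such that

$$\text{for each }x\in B_r\text{ there is }d\text{ with }\quad c_Q(x)+A_Qd\le\epsilon\|c_Q(x)_+\|.\tag{6}$$

This is possible by LEB. If $x+d$ is a nearest feasible point to $x$, the linearization error is $o(\|d\|)=o(\|c_Q(x)_+\|)$ as $x\to0$.

The algorithm keeps a point $x$, a scale $\rho>0$, a set $J\subseteq Q$ of undecided constraints, and a list $F$ of functions whose values have been fixed. The rows of $A_F$ are linearly independent modulo the row space of $A_J$, and

$$\|c_J(x)\|\le\rho,\qquad c_j(x)\le-\Lambda\rho\quad(j\in Q\setminus J),\qquad \|x\|+\Lambda\rho<r.\tag{7}$$

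**Algorithm 2.** Start with a feasible $x\in B_r$, its active set $J$, the empty list $F$, and $\rho$ small enough for (7). Repeat the following round.

1. Choose $\beta$ with $\|\beta-c_J(x)/\rho\|\le\epsilon$. Find $d^0$ with
$$w:=\beta+A_Jd^0\le2\epsilon,\qquad A_Fd^0=0,\qquad\|d^0\|\le C/2.$$
2. Choose $\theta\in\{R^{-1},\dots,R^{-q-1}\}$ such that no $-w_j$ lies in $(\theta,R\theta]$. Let $J^0=\{j\in J\mid -w_j\le\theta\}$ and $J'=(J^0)_-$. Find $e$ satisfying (1) for $J^0$, with $A_Fe=0$ and $\|e\|\le C/2$. Put $d=d^0+K\theta e$ and $z=x+\rho d$.
3. By a fixed rule, choose $G\subseteq J'$ indexing a maximal independent set of rows of $A_{J'}$. Extend $F$ to a list $F'$ such that $(F',G)$ is a basis. Keep $u_i=c_i(x)$ for $i\in F$. For each new index, choose $u_i$ with $|u_i-c_i(z)|\le2\theta\rho$. Let $x'=x_{(F',G)}(u,0)$.
4. Let $\sigma=\|c_{J'}(x')\|$. If $\sigma=0$, return $x'$ and $J'$. Otherwise choose a power of two $\rho'\in[\sigma,4\sigma]$ and continue with $(x',\rho',J',F')$.

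After the first round, the rows of $A_F$ and $A_J$ together span $\mathbb R^n$. From then on we take the new indices in step 3 from $J$.

**Lemma 3.** *Algorithm 2 is well defined and stops after at most $q+1$ rounds. It returns a feasible point of $B_r$ whose active set is the balanced set $J'$. This point is within $\Lambda\rho$ of the starting point, where $\rho$ is the initial scale.*

*Proof.* By (7), $\|c_Q(x)_+\|\le\rho$, so (6) shows that $\beta+A_Jd^0\le2\epsilon$ is solvable. The independence of $A_F$ allows us to add the equations $A_Fd^0=0$ and $A_Fe=0$. The origin violates each of the two systems by at most $1$, so P1 gives the norm bounds. The $q+1$ intervals in step 2 are disjoint, so $\theta$ exists.

Put $v=\beta+A_Jd$. Since $2\epsilon\le\theta$, $K\theta\le1$ and $R=2C^2K$, we have

$$\|d\|\le C,\qquad |v_j|\le\theta\quad(j\in J'),\qquad v_j\le-(K-1)\theta\quad(j\in J\setminus J').$$

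By (4) and $(C+1)\epsilon\le\theta$,

$$\|c_J(z)-\rho v\|\le\theta\rho,\qquad\|c_F(z)-c_F(x)\|\le\theta\rho.\tag{8}$$

Thus $(u,0)$ is within $2\theta\rho$ of $c_{(F',G)}(z)$. Its norm is less than $Cr<r_0/C$, so $x'$ is defined. By (5), $\|x'-z\|\le2C\theta\rho$, and hence $\|x'-x\|\le2C\rho$. It follows that

$$\sigma\le3C^2\theta\rho,\qquad c_j(x')\le-48C^4\theta\rho\quad(j\in J\setminus J'),\qquad c_j(x')\le-\Lambda\rho/2\quad(j\in Q\setminus J).$$

If $\sigma=0$, then $x'$ is feasible with active set $J'$. Otherwise $\rho'\le12C^2\theta\rho\le\rho/8$, and the estimates above give (7) for the new state. The independence condition is preserved because $(F',G)$ is a basis.

Suppose that $J'=J$ in a round other than the first. Then $G$ and $F$ are unchanged, so $x'=x$. The previous choice of $\rho$ gives $\sigma\ge\rho/4$, contradicting $\sigma\le\rho/8$. Hence $J$ shrinks in every later round. Summing the displacements $2C\rho\,8^{-i}$ proves the last assertion. □

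Call a run *generic* if its final vector $u$ has the following property: for each $j$, the equality $\phi_{F',G,j}(u)=0$ holds only if $\phi_{F',G,j}\equiv0$.

Generic runs exist from every starting state. There are finitely many functions $\phi$, and each is analytic on a cube. We choose the entries of $u$ one at a time, so that no nonzero $\phi$ becomes identically zero when its first variables are fixed at these entries. Each choice excludes only finitely many values of the allowed interval.

**Theorem 4.** *Let $c$ be analytic and satisfy LEB. Every generic run of Algorithm 2 returns $J'=E$. Moreover:*

1. *$E$ is balanced. Near $0$, the set $\mathcal M=\{x\mid c_E(x)=0\}$ is a manifold containing $\Omega$, and it is defined by any maximal subfamily of $c_E$ with independent gradients at $0$.*
2. *The feasible points with active set exactly $E$ are dense in $\Omega\cap B_r$. The local dimension of $\Omega$ at each point of $\Omega\cap B_r$ is $n-\operatorname{rank}A_E$.*

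*Proof.* Write $J$, $F$, $G$ for the final index sets of a generic run. Then $\phi_{F,G,j}\equiv0$ for $j\in J$, so $c_J$ vanishes on $\{x\in B_r\mid c_G(x)=0\}$.

We show that it also vanishes on $\Omega\cap B_r$. Let $x\in\Omega\cap B_r$, and put $\tau=\|c_J(x)\|$ and $\hat x=x_{(F,G)}(c_F(x),0)$. Then $c_J(\hat x)=0$, and $\|x-\hat x\|\le C\tau$ by (5). Since $c_J(x)\le0$, inequality (4) gives $A_J(x-\hat x)\le\epsilon C\tau$. As $J$ is balanced, $P_J(0)=\ker A_J$. By P1, $\|A_J(x-\hat x)\|\le\epsilon C^3\tau/2$. Using (4) again, we obtain $\tau\le\epsilon C^3\tau$, so $\tau=0$.

The returned point has active set $J$. Therefore $J$ is exactly the set of constraints vanishing on $\Omega\cap B_r$, and it does not depend on the run. Starting from an arbitrary feasible point with arbitrarily small $\rho$, we see that the points with active set $J$ are dense in $\Omega\cap B_r$. Hence $J=E$.

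Near each of those points, $\Omega$ coincides with the manifold $\{c_G=0\}$, which gives the dimension. Any other maximal independent subfamily of $c_E$ defines a manifold that contains this one and has the same dimension. The two agree near $0$. □

### 4.2 The number of arithmetic operations

**Theorem 5.** *There is a deterministic algorithm that, given a polynomial instance of size $s$ satisfying LEB, computes $E$ with $\operatorname{poly}(s)$ operations in the arithmetic model. Neither the constant nor the neighbourhood in LEB is part of the input.*

*Proof.* We simulate a generic run from $x=0$. The points $x'$ are algebraic. We store each of them through the rational vector $u$ and the basis that define it.

*A priori bounds.* We may take $C\le2^{\operatorname{poly}(s)}$, so $\epsilon\ge2^{-\operatorname{poly}(s)}$. Let $1\le L\le2^{\operatorname{poly}(s)}$ be a Lipschitz constant for the Jacobian on the closed unit ball, and let $r_0=\epsilon/L$. There is an integer $D\le2^{\operatorname{poly}(s)}$, depending only on $s$, with the following properties.

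- (a) The radius $r=2^{-D}$ satisfies (6), and $r<r_0/C^2$.
- (b) If the entries of $u$ are rational numbers of bit size at most $H\ge1$, then each value $\phi_{F,G,j}(u)$ is zero or has modulus at least $2^{-DH}$.
- (c) If $\phi_{F,G,j}\not\equiv0$, each of its zeros is a zero of a nonzero integer polynomial of degree and coefficient bit size at most $D$.

For (a), the positive radii satisfying (6) form a nonempty interval starting at zero. This interval is defined by a $\forall\exists$ formula with $O(n)$ variables. By Lemma 1 and Cauchy's bound for roots, its right endpoint is at least $2^{-2^{\operatorname{poly}(s)}}$. For (b), the singleton $\{\phi_{F,G,j}(u)\}$ is defined by an existential formula, and the same argument applies. For (c), apply Lemma 1 to the zero set. This set has empty interior by analyticity, so at each of its points some nonzero polynomial of the resulting formula vanishes.

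We start with a power of two $\rho\in[r/(4\Lambda),r/(2\Lambda)]$ and with $\beta=0$. In later rounds $\beta$ will be dyadic, with $\operatorname{poly}(s)$ bits. Steps 1 and 2 then require only linear programs of polynomial bit size. In particular $d$ and $v$ have polynomial bit size. The point $z$ need not be computed.

*Generic choices.* We maintain the property that no nonzero integer polynomial of degree and coefficient bit size at most $D$ vanishes at the entries of $u$ chosen so far. By (c), the run is then generic.

Consider a new index $i$. In the first round put $v_i=a_id$. In later rounds $i\in J$, and $v_i=\beta_i+a_id$ as before. In both cases $|c_i(z)-\rho v_i|\le\theta\rho$, by (4) and (8). Let $H$ bound the bit sizes of $\rho v_i$, of $\theta\rho$, and of the earlier entries of $u$.

Take a nonzero polynomial $P$, of degree and coefficient bit size at most $D$, in the earlier entries and the new one. By the induction hypothesis, substituting the earlier entries leaves a nonzero polynomial in the last variable. Write that variable as $\rho v_i+T$ and clear denominators. By Cauchy's bound, all nonzero roots in $T$ have modulus greater than $2^{-D'H}$, for an integer $D'\le2^{\operatorname{poly}(s)}$ independent of $P$. Hence the choice

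$$u_i=\rho v_i+2^{-D'H}$$

preserves the property, and it is admissible in step 3.

Each such choice multiplies the running bound $H$ by at most $2^{\operatorname{poly}(s)}$. By (b), so does each choice of $\rho'$. There are at most $n+q+1$ choices altogether, so $H\le2^{\operatorname{poly}(s)}$ throughout. All the powers of two that we need are therefore obtained with $\operatorname{poly}(s)$ operations by repeated squaring.

*Evaluating $x'$.* Apply Newton's method to $c_{(F',G)}(x)=(u,0)$, starting at $0$. The inverse Jacobian has norm at most $C$ on the closed ball of radius $2r_0$. The errors $\eta_i$ satisfy $\eta_0\le r_0$ and $\eta_{i+1}\le CL\eta_i^2/2$. Since $CLr_0\le1/2$, the iterates stay in that ball and $\eta_i\le2^{-2^i}$.

After $\operatorname{poly}(s)$ iterations we know $c(x')$ to within $\epsilon2^{-DH}/8$. By (b), this decides whether $\sigma=0$. If $\sigma\ne0$, binary search on the exponent finds $\rho'$, and bisection finds the next $\beta$. Both searches take $\operatorname{poly}(s)$ operations. The Newton iterates are used only in these comparisons, so their bit lengths do not enter $H$.

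There are at most $q+1$ rounds, and the output is $E$ by Theorem 4. □

## 5 Computing reductions to MFCQ

Once $E$ is known, the rest is linear algebra. Let $G\subseteq E$ index a maximal independent set of rows of $A_E$.

**Theorem 6.** *Let $c$ be analytic and satisfy LEB. Then*

$$\{x\mid c_G(x)=0,\ c_{Q\setminus E}(x)\le0\}\tag{9}$$

*is a reparametrization of $\Omega$. Its equalities have independent gradients, and near $0$ the feasible points satisfying its inequalities strictly are dense in $\Omega$. Furthermore, the following are equivalent:*

1. *the origin is MFCQ-reducible;*
2. *near $0$, the set $\Omega$ has some description by finitely many $\mathcal C^1$ constraints satisfying MFCQ at $0$;*
3. $\operatorname{rank}A_E=\operatorname{rank}A_{Q_-}$.

*In that case MFCQ holds for the reparametrization*

$$\Omega'=\{x\mid c_G(x)=0,\ c_{Q\setminus Q_-}(x)\le0\}.\tag{10}$$

*Proof.* Since $E$ is balanced, $E\subseteq Q_-$. Thus the operations leading to (9) and (10) are among those allowed in [3]. The assertions about (9) follow from Theorem 4.

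Item 1 clearly implies item 2. Under MFCQ, the local dimension of the feasible set and the dimension of its tangent cone both equal $n$ minus the number of equalities. By LEB, the tangent cone is $P_Q(0)$, whose dimension is $n-\operatorname{rank}A_{Q_-}$. So item 2 implies item 3, by Theorem 4.

Assume item 3. Near $0$ we have $\Omega\subseteq\Omega'$. Let $x\in\Omega'$ tend to $0$, and let $\bar x$ be a nearest point of $\Omega$. Since $c_G(x)=c_G(\bar x)=0$, we have $A_G(x-\bar x)=o(\|x-\bar x\|)$. The rows of $A_G$ span those of $A_{Q_-}$, so

$$c_j(x)\le c_j(x)-c_j(\bar x)=o(\|x-\bar x\|)\qquad(j\in Q_-).$$

The other constraints hold at $x$. LEB now forces $x=\bar x$ for $x$ near $0$. Hence $\Omega'$ is a reparametrization. It satisfies MFCQ, with the direction $e$ given by (1) for $J=Q$. □

**Corollary 1.** *For a polynomial instance satisfying LEB at $x^*$, polynomially many operations in the arithmetic model suffice to:*

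1. *find the implicit equalities, the local dimension of $\Omega$ and the reparametrization (9);*
2. *decide whether $x^*$ is MFCQ-reducible and, if it is, find the reparametrization (10);*
3. *decide whether a further rational polynomial $P$, included in the input, vanishes on $\Omega$ near $x^*$.*

*Given a bound $k$ on the depth, items 1 and 2 can also be carried out in the bit model, in time polynomial in $s$, $k$ and $\ell$, with error probability at most $2^{-\ell}$.*

*Proof.* For items 1 and 2, combine Theorems 3–6. For item 3, the answer is negative if $P(x^*)\ne0$. Otherwise append the constraint $-P(x)^2\le0$. This changes neither $\Omega$ nor the residual, and it remains to test whether the new constraint is an implicit equality. □

**Remark 1.** *Suppose that LEB holds at every feasible point. By Theorem 4, the implicit equalities and the local dimension are then locally constant on $\Omega$. The computation at $x^*$ therefore determines them on the whole connected component of $x^*$.*

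## 6 On the role of the hypotheses

We first show that the exponent one in LEB is essential. It is coNP-hard to decide whether a symmetric integer matrix $U$ is copositive [17], that is, whether

$$\psi(y)=\sum_{i,j}U_{ij}y_i^2y_j^2$$

is nonnegative. Below, ACQ is Abadie's CQ and LICQ is linear independence of the active gradients. LICQ-reducibility is defined in the same way as MFCQ-reducibility.

**Theorem 7.** *Fix $0<\gamma<1$. Deciding MFCQ-reducibility is coNP-hard for polynomial instances whose degree and depth are bounded in terms of $\gamma$, which satisfy ACQ at every feasible point, and which satisfy $d(x,\Omega)\le3\|c(x)_+\|^\gamma$ near $x^*$. The same holds for deciding whether a given inequality is an implicit equality.*

*Proof.* Choose an integer $l\ge1$ with $2l/(2l+1)\ge\gamma$. In the variables $(y,z)$, with $z\in\mathbb R$, consider at the origin the system

$$-z\le0,\qquad z-\psi(y)^{2l}\le0,\qquad z\psi(y)\le0.\tag{11}$$

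Its feasible set is $\{z=0\}\cup\{\psi<0,\ 0\le z\le\psi^{2l}\}$. By the homogeneity of $\psi$, the depth is at most $8l+4$.

At feasible points with $\psi<0$, MFCQ holds. At the other feasible points the linearized cone is the hyperplane $d_z=0$, which is contained in the tangent cone. Thus ACQ holds everywhere.

Let $v\le1$ be the residual at a point with $|\psi|\le1$. Let $z'$ be the projection of $z$ onto $[0,\psi^{2l}]$, so that $|z-z'|\le v$. If $\psi\le0$, then $(y,z')$ is feasible. If $\psi>0$, then $(z')^{1+1/(2l)}\le z'\psi\le2v$, and $(y,0)$ is feasible. In both cases the distance to $\Omega$ is at most $3v^\gamma$.

If $U$ is copositive, then $\Omega=\{z=0\}$. The first inequality is an implicit equality and lies in $J_-(0)$. Keeping it as the only equation gives LICQ. If $U$ is not copositive, then $\Omega$ has interior points arbitrarily near $0$, while its tangent cone at $0$ is a hyperplane. The first inequality is then not an implicit equality, and no description satisfies MFCQ. □

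Consequently, the bit model part of Corollary 1 does not extend to Hölder error bounds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The arithmetic part does not extend unless NP can be decided with polynomially many arithmetic operations, which by [2] means $\mathrm{NP}\subseteq\mathrm P^{\mathrm{PosSLP}}$.

**Remark 2.** *For $\psi(y)=y^4$, LEB fails in (11) along $z=\psi^{2l}$. This confirms the conclusion of [3] that ACQ on a neighbourhood does not imply LEB, so the conjecture of [15] is false. Example 10 of [3] does not establish this, since ACQ fails there at the points $(x_1,0,0)$ with $x_1<0$.*

The next result marks three further limits.

**Theorem 8.** *For polynomial instances, the following hold in the bit model.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a reparametrization satisfying MFCQ for every instance promised to be LICQ-reducible.*
2. *Deciding LICQ-reducibility is coNP-hard even when MFCQ holds.*
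3. *For quadratic instances satisfying LEB, deciding MFCQ-reducibility is at least as hard as identity testing for arithmetic circuits. The depth of such instances can be exponential in $n$.*

*Proof.* For item 1, consider an integer system $Wz=b$ promised to have exactly one solution $z^*\in\{0,1\}^n$. Satisfiability reduces to such systems preserving the number of solutions. By [22], finding $z^*$ in polynomial time would give $\mathrm{NP}=\mathrm{RP}$. The constraints

$$0\le x_i\le t^2,\qquad x_i(t^2-x_i)\le0,\qquad Wx=t^2b$$

define the curve $\{(t^2z^*,t)\}$. All the bounds belong to $J_-(0)$. Keeping the correct bound for each $i$ as an equation, and deleting the rest, gives LICQ.

Any reparametrization of this curve satisfying MFCQ has $n$ equalities with independent gradients. None of them is a product constraint, so they are linear in $(x,t^2)$, with an invertible matrix in $x$. Solving them yields $z^*$.

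For item 2, consider $-z\le0$ and $-z-\psi(y)-y_0^4\le0$, with a new variable $y_0$. The gradients at the origin coincide, MFCQ holds and $J_-(0)=\emptyset$. LICQ can be reached only by deleting one constraint. The first is never redundant, and the second is redundant exactly when $U$ is copositive.

For item 3, identity testing is polynomial-time equivalent to deciding whether an integer $N$, computed from $1$ by a circuit with gates $+,-,\times$, is zero [2]. Give each gate $i$ two variables $x_i$ and $w_i$. At the input impose $x_1=w_1=t$. At a gate $i$ with inputs $j$ and $k$, impose $w_i=w_jw_k$ together with

$$x_i=x_jw_k\pm x_kw_j\qquad\text{or}\qquad x_i=x_jx_k,$$

according to its type. These equations define a smooth curve, on which the output variable is $x_{\rm out}=Nt^\nu$ for some $\nu\ge1$. Add the constraints $0\le z\le x_{\rm out}^2$.

LEB holds at the origin: restore the equations in order, then project $z$ onto its interval. If $N=0$, replacing the two inequalities by $z=0$ gives LICQ. If $N\ne0$, the set has local dimension two and its tangent cone is a line, so it is not MFCQ-reducible. In that case the depth is $2\nu$, and repeated squaring makes $\nu$ exponential in the number of gates. □

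## 7 Conclusions

For rational polynomial constraints and a rational feasible point satisfying a local error bound, the reductions to MFCQ of [3] can be computed, whenever they exist, with polynomially many unit-cost arithmetic operations. The same holds for the implicit equalities and the local dimension. For analytic constraints, the error bound says precisely that feasible jets can always be continued, and this takes over the role that convexity plays in facial reduction. With any smaller Hölder exponent, deciding reducibility is coNP-hard.

These results have clear limits. LEB is assumed, not verified, and $x^*$ must be known exactly. The simulation in Theorem 5 may handle numbers with exponentially many digits. By Theorem 8, a deterministic polynomial bound in the bit model, with no dependence on the depth, would derandomize circuit identity testing.

Algorithm 1 needs only Taylor coefficients and linear programs, so it is the natural candidate for use when the depth is small. We have not tested it numerically. Its behaviour when $x^*$ is known only approximately, and its effect on the reliability of nonlinear programming solvers, remain to be studied.

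## References

[1] R. A. Abrams and L. Kerzner. A simplified test for optimality. *Journal of Optimization Theory and Applications*, 25:161–170, 1978.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38(5):1987–2006, 2009.

[3] R. Andreani, M. da Rosa, and L. D. Secchin. Reparametrization of feasible sets: new constraint qualifications for nonlinear programming and their properties. Preprint, version of January 9, 2025.

[4] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. Two new weak constraint qualifications and applications. *SIAM Journal on Optimization*, 22(3):1109–1135, 2012.

[5] N. Balaji, L. Clemente, K. Nosan, M. Shirmohammadi, and J. Worrell. Multiplicity problems on algebraic series and context-free grammars. In *Proceedings of the 38th ACM/IEEE Symposium on Logic in Computer Science*, 2023.

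[6] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[7] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

[8] J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83:495–530, 1981.

[9] R. Cominetti. Metric regularity, tangent sets, and second-order optimality conditions. *Applied Mathematics and Optimization*, 21:265–287, 1990.

[10] Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. Preprint, arXiv:2612.11373, 2026.

[11] R. M. Freund, R. Roundy, and M. J. Todd. Identifying the set of always-active constraints in a system of linear inequalities by a single linear program. Working paper, MIT Sloan School of Management, 1985.

[12] P. Koiran. The real dimension problem is $\mathrm{NP}_{\mathbb R}$-complete. *Journal of Complexity*, 15(2):227–238, 1999.

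[13] S. Lu. Implications of the constant rank constraint qualification. *Mathematical Programming*, 126(2):365–392, 2011.

[14] L. Minchenko. Note on Mangasarian–Fromovitz-like constraint qualifications. *Journal of Optimization Theory and Applications*, 182(3):1199–1204, 2019.

[15] L. Minchenko and A. Tarakanov. On error bounds for quasinormal programs. *Journal of Optimization Theory and Applications*, 148(3):571–579, 2011.

[16] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi. Parabolic regularity in geometric variational analysis. *Transactions of the American Mathematical Society*, 374(3):1711–1763, 2021.

[17] K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39:117–129, 1987.

[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4):701–717, 1980.

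[20] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2):250–256, 1986.

[21] P. Tiwari. A problem that is easier to solve on the unit-cost algebraic RAM. *Journal of Complexity*, 8(4):393–397, 1992.

[22] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[23] S. J. Wright. Constraint identification and algorithm stabilization for degenerate nonlinear programs. *Mathematical Programming*, 95(1):137–160, 2003.
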